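\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\bz}{\mathbf{z}}
\newcommand{\hz}{\hat{\mathbf{z}}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\hc}{\hat{\mathbf{c}}}
\newcommand{\bg}{\mathbf{g}}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}

\title{A single swap shows that Winner-Take-All bottlenecks recover categorical latent factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Winner-take-all (WTA) layers force a neural network to describe its input by a few discrete choices. Gutheil, Hitzginger, and Legenstein proved that, in an optimal multi-task predictor with a matched WTA bottleneck, these choices are the categorical latent factors of the data, up to relabeling. Their proof brings a linear decoder into a normal form and then identifies that form as a permutation matrix. In this article, we prove the same theorem in three short paragraphs, without a lemma or an external result. We compare just two decoder weights for each category. Swapping the activities of the two corresponding neurons shows that one of them fires only when the category is present, and counting does the rest. The swap also handles latent factors with unequal numbers of categories.
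\end{abstract}

\section{Introduction}
\label{sec:intro}

Competition between neurons is a recurring element in models of cortex \citep{douglas} and, through the softmax function, in deep learning \citep{vaswani}. Its strictest form is the winner-take-all (WTA) operation, which leaves exactly one neuron of a group active. A layer of several such groups has the same format as a list of categorical variables. It is therefore natural to ask when learning makes the layer agree with the categorical variables that generated the data.

Gutheil, Hitzginger, and Legenstein \citep{ghl} gave an answer for multi-task learning. If a network solves sufficiently diverse linear tasks exactly, the latent vector $\bz$ is a linear function of the output $\hz$ of its WTA bottleneck. Their main theorem states that, when $\bz$ and $\hz$ have the same format, this leaves only one possibility: $\hz$ is obtained from $\bz$ by reordering the factors and renaming their categories, an operation they call a {\em structured permutation}.

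In this article, we give a simpler proof of that theorem, with the same hypotheses and the same conclusion. Consider the linear decoder of one category. In some WTA group, it must weight a neuron $u$ more heavily than a neuron $v$. Whenever $u$ wins, letting $v$ win instead would lower the decoded value. That value is always $0$ or $1$, so it is $1$ whenever $u$ wins. Since the neuron and the category are active equally often, the neuron is a copy of the category. The complete proof is in Appendix \ref{app:proof}.

We then apply the same step to factors with different numbers of categories, a case that is anticipated but not proved in \citep{ghl}.

\section{Related work}
\label{sec:related}

\paragraph{WTA architectures and multi-task learning}
Feature extraction by competing neurons goes back at least to \citep{rumelhart} and was connected to the inference of hidden causes in \citep{nessler}. Multi-task learning was shown to produce disentangled representations of continuous factors in \citep{johnston,vafidis}. The categorical setup, the reduction to a matrix equation, and Theorem \ref{thm:main} below are taken from \citep{ghl}. We know of no later proof of that theorem. It can, however, be derived from two older lines of work.

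\paragraph{Boolean functions of degree one}
A $\{0,1\}$-valued linear function of several freely varying one-hot vectors depends on at most one of them. This is folklore for two categories. Filmus and Ihringer \citep{fi} reproduce the result for any common number of categories and attribute it to Meyerowitz. Exchanging two coordinates in order to isolate a difference of two coefficients is a standard device in this area, see for example \citep[Theorem A.1]{filmus}. We borrow this device, but use it only for a one-sided implication, which lets us skip the classification of such functions.

\paragraph{Symmetries of products of simplices}
The convex hull of all latent vectors is a product of simplices. In the foundations of quantum theory, it appears as the state space of a single ``boxworld'' system. Gross, M\"uller, Colbeck, and Dahlsten \citep[Lemmas 2 and 8]{gross} showed that its reversible linear transformations only relabel measurements and outcomes, which correspond to our factors and categories. After translation, this gives both theorems below, so our contribution lies in the proofs. Their argument identifies the individual categories through convex duality. They also use a three-valued table of inner products as an invariant \citep[Lemma 5]{gross}, as we do in our last step.

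\section{Problem formulation}
\label{sec:problem}

We recall the parts of the setup of \citep{ghl} that are needed here.

\paragraph{Latent features:}
There are $m\ge 1$ factors with $l_1,\dots,l_m\ge 2$ categories. Put $l=\sum_k l_k$ and $p=\prod_k l_k$, and divide $\{1,\dots,l\}$ into consecutive {\em blocks} $B_1,\dots,B_m$ with $|B_k|=l_k$. The set $\mathcal{Z}$ of latent vectors consists of the $p$ vectors in $\{0,1\}^l$ that have exactly one $1$ in each block.

\paragraph{WTA encoder:}
The network receives $\Phi(\bz)$ for some injective map $\Phi$. Its encoder ends in $m$ WTA heads of sizes $l_1,\dots,l_m$. The encoding $\hz=f_\text{enc}(\Phi(\bz))$ is therefore again an element of $\mathcal{Z}$.

\paragraph{Readout layer and linear tasks:}
The targets of $n$ tasks are the entries of $\sigma(W\bz)$, and the network predicts $\sigma(W_\text{out}\hz)$. Here $W,W_\text{out}\in\mathbb{R}^{n\times l}$, and the logistic function $\sigma$ acts on each entry. The predictor is {\em optimal} if prediction and target agree for every $\bz\in\mathcal{Z}$.

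\paragraph{Code matrices:}
A {\em complete code matrix} is a $p\times l$ matrix whose rows list every element of $\mathcal{Z}$ once, in any order. In the terminology of \citep{ghl}, it has an $m$-fold one-hot column-block structure and contains all rows of that type. We write $\bc_i$ and $\hc_i$ for the $i$-th columns of matrices $C$ and $\hat C$.

\paragraph{Structured permutation:}
The columns of $\hat C$ are a structured permutation of the columns of $C$ if there is a permutation $\pi$ of $\{1,\dots,l\}$ that maps each block onto a block and satisfies $\hc_{\pi(i)}=\bc_i$ for all $i$. Appendix \ref{app:defs} matches this with the matrix definition in \citep{ghl}.

\section{Theoretical Results}
\label{sec:results}

We first recall how the learning problem becomes a matrix equation. Suppose that the predictor is optimal and that $W$ has rank $l$, so that it has a left inverse $L$. As $\sigma$ is injective, $W\bz=W_\text{out}\hz$, and therefore
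\begin{equation}
\label{eq:decode}
    \bz=LW_\text{out}\hz \qquad \text{for all } \bz\in\mathcal{Z}.
\end{equation}
In particular, the map $\bz\mapsto\hz$ is injective, so it permutes the finite set $\mathcal{Z}$. List the latent vectors as the rows of $C$, and their encodings, in the same order, as the rows of $\hat C$. Both are complete code matrices, and Eq.~\eqref{eq:decode} reads
\begin{equation}
    C=\hat C G \qquad \text{with } G=(LW_\text{out})^\top.
\end{equation}
The main theorem of \citep{ghl} determines $\hat C$ from this relation when all blocks have the same size. We prove it in Appendix \ref{app:proof}.

\begin{theorem}[{\citep[Theorem 1]{ghl}}]
\label{thm:main}
Let $C$ and $\hat C$ be complete code matrices for $m$ blocks of a common size $l_\textnormal{c}\ge 2$. If $C=\hat C G$ for a real $l\times l$ matrix $G$, then the columns of $\hat C$ are a structured permutation of those of $C$.
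\end{theorem}

For blocks of different sizes, the counting in this proof can be replaced by a second swap, see Appendix \ref{app:mixed}.

\begin{theorem}
\label{thm:mixed}
Theorem \ref{thm:main} remains true for arbitrary block sizes $l_1,\dots,l_m\ge 2$.
\end{theorem}

Hence, if $W$ has rank $l$, each head of an optimal predictor copies one latent factor, with one neuron per category.

\section{Discussion}

We have derived the theorem of \citep{ghl} from one count and one inequality. The reason for the saving is that $G$ is not unique when $m\ge 2$. In any column of $G$, one may add a constant to each block without changing $\hat C G$, provided that the constants sum to zero. The proof in \citep{ghl} removes this freedom. It shows that the weights in a block take at most two values, replaces $G$ by a binary matrix and an integer offset, eliminates all-ones blocks, expresses the offset through column sums, and determines the attainable sums to show that the offset vanishes. The difference of two weights in the same block is unaffected by the freedom, so our proof needs none of these steps.

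The proof is also more direct than the two derivations from Section \ref{sec:related}. The route through \citep{gross} passes to the adjoint map, applies the duality theorem for closed convex cones, determines the extremal rays, and fixes their scaling. The swap replaces all of this. The route through \citep{fi} is the closest to ours, and the saving over it is smaller. There, one first proves that a column of $C$ depends on a single head, so that it is a sum of columns from one block of $\hat C$, and then counts to see that the sum has one term. We count as soon as one neuron is known to imply the category. The other heads and the remaining weights are never examined.

Our argument shares the scope of the original theorem. It requires exact decoding, and it requires that the swapped activity pattern encodes some input. The latter need not hold for the oversized heads used in several experiments of \citep{ghl}, and we make no claim about that setting.

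\begin{thebibliography}{10}

\bibitem{douglas}
R.~J. Douglas, K.~A.~C. Martin, and D.~Whitteridge.
A canonical microcircuit for neocortex.
{\em Neural Computation}, 1(4):480--488, 1989.

\bibitem{vaswani}
A.~Vaswani et al.
Attention is all you need.
In {\em Advances in Neural Information Processing Systems 30}, 2017.

\bibitem{ghl}
J.~Gutheil, S.~Hitzginger, and R.~Legenstein.
Winner-Take-All bottlenecks enforce disentangled symbolic representations in multi-task learning.
arXiv:2605.22472, 2026.

\bibitem{rumelhart}
D.~E. Rumelhart and D.~Zipser.
Feature discovery by competitive learning.
{\em Cognitive Science}, 9(1):75--112, 1985.

\bibitem{nessler}
B.~Nessler, M.~Pfeiffer, and W.~Maass.
STDP enables spiking neurons to detect hidden causes of their inputs.
In {\em Advances in Neural Information Processing Systems 22}, 2009.

\bibitem{johnston}
W.~J. Johnston and S.~Fusi.
Abstract representations emerge naturally in neural networks trained to perform multiple tasks.
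{\em Nature Communications}, 14:1040, 2023.

\bibitem{vafidis}
P.~Vafidis, A.~Bhargava, and A.~Rangel.
Disentangling representations through multi-task learning.
In {\em International Conference on Learning Representations}, 2025.

\bibitem{fi}
Y.~Filmus and F.~Ihringer.
Boolean degree 1 functions on some classical association schemes.
{\em Journal of Combinatorial Theory, Series A}, 162:241--270, 2019. arXiv:1801.06034.

\bibitem{filmus}
Y.~Filmus.
Boolean degree one functions on the Grassmann scheme.
arXiv:2606.23465, 2026.

\bibitem{gross}
D.~Gross, M.~M\"uller, R.~Colbeck, and O.~C.~O. Dahlsten.
All reversible dynamics in maximally non-local theories are trivial.
{\em Physical Review Letters}, 104:080402, 2010. arXiv:0910.1840.

\end{thebibliography}

\appendix

\section{Technical appendices}

\subsection{Definitions for Section \ref{sec:problem}}
\label{app:defs}

\paragraph{Matrix form of a structured permutation:}
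In \citep{ghl}, one requires $\hat C=CR$ for a permutation matrix $R$ of the following kind. For some permutation $(s_1,\dots,s_m)$ of the factors with $l_{s_k}=l_k$, each submatrix of $R$ with rows $B_{s_k}$ and columns $B_k$ is itself a permutation matrix. Identify $R$ with the permutation $\pi$ given by $R_{i,\pi(i)}=1$. Then $\hat C=CR$ says that $\hc_{\pi(i)}=\bc_i$ for all $i$, and the condition on the submatrices says that $\pi(B_{s_k})=B_k$ for all $k$. The two definitions therefore agree.

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:proof}

We repeat the statement for convenience.

\begin{restated}
Let $C$ and $\hat C$ be complete code matrices for $m$ blocks of a common size $l_\textnormal{c}\ge 2$. If $C=\hat C G$ for a real $l\times l$ matrix $G$, then the columns of $\hat C$ are a structured permutation of those of $C$.
\end{restated}

\begin{proof}
Counting the vectors in $\mathcal{Z}$ that have a $1$ at both positions $i$ and $j$ gives
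\begin{equation}
\label{eq:count}
    \bc_i^\top\bc_j=\hc_i^\top\hc_j=
    \begin{cases}
        l_\textnormal{c}^{m-1} & \text{if } i=j,\\
        0 & \text{if $i\ne j$ lie in the same block},\\
        l_\textnormal{c}^{m-2} & \text{if $i,j$ lie in different blocks}.
    \end{cases}
\end{equation}

Fix $i$ and let $\bg$ be the $i$-th column of $G$. If $\bg$ were constant on each block, then $\bc_i=\hat C\bg$ would be constant, which it is not. So $g_u>g_v$ for some $u,v$ in the same block. Take any row $r$ with $\hat C_{ru}=1$. Swapping its entries at $u$ and $v$ gives another row $r'$ of $\hat C$, and
\begin{equation}
\label{eq:swap}
    C_{ri}-C_{r'i}=g_u-g_v>0.
\end{equation}
As $C$ is binary, $C_{ri}=1$. Thus $\hc_u\le\bc_i$ entrywise. Both columns have $l_\textnormal{c}^{m-1}$ ones, so $\hc_u=\bc_i$. Set $\pi(i)=u$.

Now $\hc_{\pi(i)}^\top\hc_{\pi(j)}=\bc_i^\top\bc_j$ for all $i,j$. The three values in Eq.~\eqref{eq:count} are different, so the pair $(\pi(i),\pi(j))$ falls under the same case as $(i,j)$. Hence $\pi$ is injective, and thus a permutation, and it maps each block onto a block.
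\end{proof}

\subsection{Proof of Theorem \ref{thm:mixed}}
\label{app:mixed}

\begin{proof}
The matrices $C$ and $\hat C$ have the same rows up to order, and hence the same rank. Since $C=\hat C G$, their column spaces coincide, so $\hat C=CG'$ for some real matrix $G'$.

The derivation of $\hc_u\le\bc_i$ from Eq.~\eqref{eq:swap} did not use that the blocks have equal sizes. Applying it first to $C=\hat C G$ and then to $\hat C=CG'$, we find for each $i$ indices $u$ and $j$ with
\begin{equation}
    \bc_j\le\hc_u\le\bc_i.
\end{equation}
Every block has at least two positions, so for $j\ne i$ some vector in $\mathcal{Z}$ has a $1$ at $j$ and a $0$ at $i$. This forces $j=i$ and $\hc_u=\bc_i$, and we set $\pi(i)=u$. It also shows that the columns of $C$ are pairwise different, so $\pi$ is a permutation. In either matrix, two different columns belong to the same block exactly when they are orthogonal. Therefore $\pi$ maps each block onto a block.
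\end{proof}

\end{document}
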